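\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\agY}{\mathcal Y}
\newcommand{\agZ}{\mathcal Z}

\begin{document}

\title{Perfectly secure data aggregation for three agents\\ via punctured arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deck of cards is dealt at random among three agents, who must learn the whole deal through public announcements. For an eavesdropper holding no cards, the probability that a given agent holds a given card must not change. Fern\'andez-Duque's shifted projection protocol achieves this for certain decks of prime-power size in which one agent holds at least two thirds of the cards.

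We determine how far these restrictions can be relaxed. For every triple of positive hand sizes other than $(2,2,2)$, which we leave open, such a protocol exists if and only if the deck has at least seven cards and at most one agent holds a single card. Necessity follows from a counting argument of Fischer and Wright; our contribution is the matching construction. It is explicit, never fails, uses only uniform choices and takes at most seven announcements.
\end{abstract}

\section{Introduction}

Suppose that Alice, Bob and Cath each hold part of some confidential data and want to pool it over a channel to which Eve is listening. They share no key, and Eve has unlimited computing power. Their one advantage is that their parts are correlated. In the model of \cite{sadi,shifted}, the data is a deck of $n=a+b+c$ cards, of which the agents privately receive $a$, $b$ and $c$, while Eve receives none. A protocol is {\em informative} if it always ends with every agent knowing the deal. It is {\em perfectly safe} if it never changes Eve's probability that a given agent holds a given card.

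We ask for which types $(a,b,c)$ both properties can be achieved. Leaving aside $(2,2,2)$, we will show that there are just two obstacles: a deck of fewer than seven cards, and two agents who hold one card each. In particular, no divisibility condition arises and no agent needs a large hand. Three equal hands will do as soon as each has three cards.

\subsection{Comparison to earlier work}

The aggregation problem was introduced by Fern\'andez-Duque and Goranko \cite{sadi}. Their protocols are {\em weakly safe:} Eve is never certain who holds a card. They treat a large class of types and ask for a characterization of the solvable three-agent problems. Their Fano plane protocol for $(3,3,1)$ is close to our construction for seven cards.

Perfect safety was obtained by Fern\'andez-Duque \cite{shifted}, for any number of agents. With three agents, his protocol requires $n=q^{d+1}$ for a prime power $q\geq 3$ and some $d\geq 1$, together with $a=n-n/q$ and $b,c>q^{d-1}$. Its smallest instance is $(12,2,2)$. He asks for solutions that cover more types and do not give most of the deck to one agent. We know of no later paper that enlarges this class. Theorem \ref{Main} identifies the largest possible class for three agents, up to the one type $(2,2,2)$.

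In the related Russian cards problem, the third player is the eavesdropper and only two agents communicate; see \cite{albert,additive,rajsbaum}. There, unbiased announcements were studied in \cite{bias}, perfect security was defined and obtained from designs in \cite{ss1,ss2}, and an approximate version was proposed in \cite{almost}.

We borrow several ideas. As in \cite{ss1,shifted}, Alice opens by randomly relabelling a fixed family of hands. Our lower bound is an instance of Fischer and Wright's bound on secret key exchange \cite{fw}, and we include its proof only for completeness. The patterns of Section \ref{SecProt} are simple juggling patterns, as studied in \cite{juggling}. What is new is a hand for Alice that leaves very few ambiguous deals, and a way of resolving those deals that preserves perfect safety.

\subsection{Plan of the article}

Section \ref{SecEx} illustrates both ideas on small decks. Section \ref{SecForm} gives the definitions and Section \ref{SecLower} the lower bound. Section \ref{SecCyc} classifies the ambiguous deals. We describe the protocol and state the main theorem in Section \ref{SecProt}, and prove it in Sections \ref{SecFam} and \ref{SecSmall}. Section \ref{SecMore} gives a partial extension to more agents.

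\section{Two motivating examples}\label{SecEx}

We write $156$ for the hand $\{1,5,6\}$, and $A|B|C$ for the deal in which Alice, Bob and Cath hold $A$, $B$ and $C$.

\subsection{Announcing hands up to rotation}

Consider the type $(3,2,2)$. Alice labels the cards by $\Z_7$ at random, subject to her hand being a rotation of $156$, and announces the labelling. Bob and Cath then announce the circular distance between their two cards.

If Alice holds $156$, the other cards are split as $02|34$, $03|24$ or $04|23$, in either order. The distances are $(2,1)$, $(3,2)$ and $(3,1)$, or their reverses, and these six pairs are different. Hence the possible deals are the seven rotations of the true one. Each agent can identify the true deal from her hand, while to Eve all cards look alike.

\subsection{Hiding an ambiguous deal among others}

Now take the type $(3,3,2)$, with Alice holding a rotation of $167$ in $\Z_8$. The deals $167|235|04$ and $235|167|04$ are rotations of each other. No announcement that is invariant under rotation will let Cath tell them apart.

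Here the agents must break the symmetry. First Bob says that his hand lies within four consecutive cards, and Cath says that her cards are at distance at least three. This leaves the $24$ rotations of
\[235|167|04,\qquad 235|067|14,\qquad 235|016|47.\]
The columns below are four deals of the first kind and two of each other kind.
\[
\begin{array}{l|cccccccc}
\text{Alice}&235&346&457&056&167&027&013&124\\
\text{Bob}&167&027&013&124&234&356&456&057\\
\text{Cath}&04&15&26&37&05&14&27&36
\end{array}
\]
In each row, the hands are different and all cards occur equally often. Bob forms a list of twelve tables: the eight rotations of this one, two copies of the table of all deals of the second kind, and two copies of that for the third kind. Each of the $24$ deals occurs in four tables. Bob knows the deal, and names one of its four tables at random. Then everybody knows the deal, and Eve's probabilities for single cards are unchanged.

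\section{Formalizing the exchange}\label{SecForm}

\subsection{Protocols}

We recall the model of \cite{sadi,shifted}, for any number of agents. A {\em type} assigns a positive hand size $\tau_{\mathcal X}$ to each agent $\mathcal X$, and the deck has $n=\sum\tau_{\mathcal X}$ cards. A {\em deal} is a partition of the deck into hands of these sizes. It is chosen uniformly, and each agent sees only her own hand.

The agents take turns announcing tokens, and a sequence of tokens is a {\em run.} A {\em protocol} is a public rule that gives the speaker a finite set of tokens, depending on her hand and the run so far, from which she chooses uniformly. As in \cite{sadi}, there are tokens for passing and for ending the exchange; we do not count these as announcements. Protocols must always terminate. A deal is {\em possible} after a run $\rho$ if it has positive probability given $\rho$.

\begin{definition}
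A protocol is
\begin{itemize}
\item {\em informative} if no two deals that are possible after the same terminal run give the same hand to the same agent;
\item {\em perfectly safe} if $\prob(\mathcal X\text{ holds }x\mid\rho)=\tau_{\mathcal X}/n$ for every agent $\mathcal X$, card $x$ and run $\rho$ of positive probability;
\item {\em equitative} if, after each run, the number of tokens available to the speaker is the same in all possible deals.
\end{itemize}
\end{definition}

\subsection{Winning sets of deals}

Let $\cD$ be a nonempty set of deals. It is {\em balanced} if each agent $\mathcal X$ holds each card in a fraction $\tau_{\mathcal X}/n$ of its deals. It is {\em separated} if no two of its deals give the same hand to the same agent.

A {\em move} at $\cD$ consists of an agent and a list $F_1,\dots,F_r$ of sets of hands, with repetitions allowed, such that all of her hands in $\cD$ occur in the same positive number of entries. She announces, uniformly at random, an index $i$ for which $F_i$ contains her hand. The {\em outcome} is the set of deals of $\cD$ in which her hand lies in $F_i$. Empty outcomes are ignored.

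\begin{definition}
{\em Winning} sets are defined inductively. A balanced and separated set is winning, and so is a set at which some move has only winning outcomes.
\end{definition}

\begin{lemma}\label{Win}
If the set of all deals is winning, then there is an equitative, informative and perfectly safe protocol.
\end{lemma}

\begin{proof}
The agents follow the finite tree of moves given by the definition, passing where necessary. This protocol is equitative. An index is announced with the same probability in every deal of its outcome. By induction, the deal is therefore uniformly distributed on the current set, given the run. At a terminal run this set is separated and balanced, which gives informativity and the required probabilities. The probabilities at an earlier run are averages of those at its terminal extensions.
\end{proof}

\section{A lower bound}\label{SecLower}

If an agent holds a single card, then an informative and perfectly safe protocol turns that card into a shared secret key with $n$ equally likely values. We may thus use the counting argument of \cite{fw}.

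\begin{prop}\label{Lower}
Suppose that there are at least three agents, that Cath holds one card and that Bob holds $b$ cards. If there is an informative and perfectly safe protocol, even one with non-uniform choices, then
\[\binom nb\geq n(b+1).\]
In particular $b\neq1$, and if $b=2$ then $n\geq7$.
\end{prop}

\begin{proof}
Let $A$ denote the tuple of the hands of the remaining agents, and let $N$ be the number of its values. There are $D=N(b+1)$ deals. Grouping the tokens of a terminal run $\rho$ by speaker, we may write
\[\prob(\rho\mid A,B,C)=\alpha_\rho(A)\beta_\rho(B)\gamma_\rho(C).\]
The agents' rules can be followed even if $(A,B,C)$ is not a deal, and no terminal run extends another. Hence $\sum_\rho\alpha_\rho(A)\beta_\rho(B)\gamma_\rho(C)\leq1$ for all $N\binom nb n$ triples.

Fix a terminal run $\rho$ of positive probability. For each card $x$ there is exactly one possible deal $(A_x,B_x,\{x\})$, and its probability given $\rho$ is $1/n$. By Bayes' law,
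\[\alpha_\rho(A_x)\beta_\rho(B_x)\gamma_\rho(\{x\})=D\,\prob(\rho)/n.\]
By informativity the $A_x$ are distinct, as are the $B_x$. H\"older's inequality now gives
\[\sum_A\alpha_\rho(A)\sum_B\beta_\rho(B)\sum_C\gamma_\rho(C)\geq n^3\cdot D\,\prob(\rho)/n.\]
Summing over $\rho$, we obtain $N\binom nb n\geq n^2N(b+1)$.
\end{proof}

\section{Cyclic preliminaries}\label{SecCyc}

In the constructions for three agents we assume that
\begin{equation}\label{Hyp}
a\geq b\geq c\geq1,\qquad b\geq2,\qquad n=a+b+c\geq7.
\end{equation}
Thus $a\geq3$. We put $w=b+c$.

We write $[i,j]$ both for an interval of integers and for its image in $\Z_n$, which we call an {\em arc.} The {\em pieces} of a set $X\subset\Z_n$ are its maximal arcs, and its {\em gaps} are the pieces of its complement. The sets $X+t$ are the {\em rotations} of $X$, and together they form its {\em shape.} If $X$ has a unique longest gap, the card following this gap is the {\em first card} of $X$. In this case $t$ can be read off from the first card of $X+t$. A set of deals or hands is {\em invariant} if it is closed under rotation. A nonempty invariant set of deals is clearly balanced.

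Alice will use the {\em punctured arc}
\[K=I\cup\{1\},\qquad\text{where }I=[1-a,-1].\]
Its complement is $W=\{0\}\cup[2,w]$. The two pieces of $K$ have different lengths, so its $n$ rotations are distinct. Let $\cK$ be the set of deals of $\Z_n$ in which Alice holds a rotation of $K$.

\begin{definition}
A deal $(A,B,C)\in\cK$ is {\em rigid} if $(A,B+u,C+v)$ is a deal only when $u=v=0$ in $\Z_n$.
\end{definition}

\begin{lemma}\label{Rigid}
A nonempty invariant set of rigid deals is winning, in two moves.
\end{lemma}

\begin{proof}
Bob and Cath announce their shapes. Each outcome is invariant, hence balanced. Let $(A,B,C)$ and $(A+t,B+t',C+t'')$ lie in the same outcome. Rotating the second deal by $-t$ and using rigidity, we get $t=t'=t''$. If $A+t=A$, then $t=0$. If $B+t=B$ or $C+t=C$, then $t=0$ by rigidity. So the outcome is separated.
\end{proof}

The reason for choosing $K$ is that the non-rigid deals can be listed. When $w\equiv2\pmod4$, put
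\[P=\{0\}\cup\{3,4\}\cup\{7,8\}\cup\dots\cup\{w-3,w-2\}.\]

\begin{prop}\label{Classify}
Assume \eqref{Hyp} and $(a,b,c)\neq(3,3,3)$. If the deal $(K,B,C)$ is not rigid, then one of the following holds:
\begin{enumerate}
\item[(i)] $a=b$, $c\geq2$, and $B$ or $C$ equals $K+s$ for some $a<s<n-a$;
\item[(ii)] $b=c$ is odd, and $B,C$ are $P,P+2$ in some order;
\item[(iii)] $a=b+2$, $c=2$, and $B,C$ are $[2,a-1],\{0,a\}$ in some order.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(K,B+u,C+v)$ be a deal with $(u,v)\neq(0,0)$. If $(Y,y)$ is $(B,u)$ or $(C,v)$, then $Y$ is disjoint from both $I$ and $I-y$. We distinguish two cases.

\paragraph{For both hands, $I$ and $I-y$ lie in the same gap of $Y$.}
The complement of this gap is an arc $J\supseteq Y$, and both $J$ and $J+y$ lie in $\Z_n\setminus I=[0,w]$. We may therefore choose integer representatives of $u$ and $v$ so that
\[W=B\sqcup C=(B+u)\sqcup(C+v)\]
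as sets of integers. Summing the elements gives $bu+cv=0$, so $u$ and $v$ are nonzero and have opposite signs. Put $N=|u-v|$. Then $u\equiv v\not\equiv0\pmod N$, and the function on $\Z_N$ given by
\[F(r)=|\{x\in W:x\equiv r\bmod N\}|\]
is invariant under the nontrivial rotation by $u$.

Write $w+1=qN+e$ with $0\leq e<N$. Then $F=q+\mathbf 1_{[0,e-1]}-\mathbf 1_{\{1\}}$. If $e\leq1$, then $F$ has a unique minimum, and if $e=2$ it has a unique maximum. Both contradict invariance. So $e\geq3$, and the subset $\{0\}\cup[2,e-1]$ of $\Z_N$ is fixed by the rotation. The rotation must exchange its two pieces and also its two gaps. This forces $e=3$, $N=4$ and $\{u,v\}=\{2,-2\}$. Hence $w\equiv2\pmod4$, and $b=c$ is odd.

The two shifts define a permutation of $W$ that moves each element by $\pm2$. It must exchange the least element $x$ with $x+2$. Removing this pair and repeating, we find the pairs $(0,2),(3,5),(4,6),(7,9),\dots$. Thus the hand that moves upwards is $P$, and (ii) holds.

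\paragraph{For some hand, $I$ and $I-y$ lie in different gaps of $Y$.}
Let $Z$ be the other hand among $B,C$, and let $s\in[0,n-1]$ represent $-y$. Rotating the second deal by $s$ gives
\[\Z_n\setminus Y=K\sqcup Z=(K+s)\sqcup Z',\]
where $Z'$ is a rotation of $Z$. The arcs $I$ and $I+s$ are disjoint and not adjacent, so $a\leq s\leq n-a$.

If $a<s<n-a$, then $K+s$ is disjoint from $K$ and hence contained in $Z$. As $|Z|\leq a$ and $n\geq2a+2$, we obtain (i).

If $n=2a$, then $s=a$ and $K\cup(K+a)$ omits only $0$ and $a$. Since $Y$ has at least two gaps, $Y=\{0,a\}$ and $Z=[2,a-1]$. Here $a\geq4$, so $|Z|\geq2$ and (iii) holds.

There remains the case where $n>2a$ and $s\equiv\pm a$, which we show to be impossible. Exchanging the two deals and rotating if necessary, we may take $s=a$. Then $0\in Y$, as $I$ and $I+a=[1,a-1]$ lie in different gaps. Also $K\cap(K+a)=\{1\}$, so
\[Z=[2,a-1]\cup\{a+1\}\cup E,\qquad Z'=I\cup E,\]
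where $E$ is disjoint from $K\cup(K+a)\cup\{0\}$ and $|E|\leq1$. Now $Z'$ contains $a-1$ consecutive cards, so $Z$ does too. Since $1\notin Z$, either $E=\{a\}$, or $a=3$ and $E=\{5\}$.

If $E=\{a\}$, then $Z$ is an arc and $Z'$ is not. Otherwise $5\notin K$ gives $n\geq8$, and so $n=8$, because $(3,3,3)$ is excluded. Then $Z'=\{5,6,7\}$ is an arc and $Z=\{2,4,5\}$ is not. In both cases $Z'$ fails to be a rotation of $Z$.
\end{proof}

\section{The punctured arc protocol}\label{SecProt}

We will hide each non-rigid deal among deals that differ from it by an exchange of two nearby cards between Bob and Cath.

\begin{definition}[juggling family]
Let $\agY,\agZ$ be Bob and Cath in some order. Let $R\subset\Z_n$ have one more card than a hand of $\agZ$, and contain three consecutive cards $j-1,j,j+1$. Let $S\subset\Z_n$ be a nonempty set such that $K+s$ is disjoint from $R$ for all $s\in S$. For $h\in\{-1,0,1\}$ and $s\in S$, put
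\[Z_h=R\setminus\{j+h\},\qquad Y_{h,s}=\Z_n\setminus\big((K+s)\cup Z_h\big).\]
Let $H(t,h,s)$ be the deal that gives $K+s+t$ to Alice, $Y_{h,s}+t$ to $\agY$ and $Z_h+t$ to $\agZ$. If the $3n$ hands $Z_h+t$ are distinct, the set $\cJ$ of all the deals $H(t,h,s)$ is a {\em juggling family.}
\end{definition}

A {\em pattern} is a function $\theta\colon\Z_n\to\{-1,0,1\}$ such that $t\mapsto t+\theta(t)$ is a permutation of $\Z_n$. Constant functions are patterns, and so is any sequence of length $n$ made of blocks $(0)$ and $(1,-1)$. A pattern is {\em good} for $\cJ$ if the hands $Y_{\theta(t),s}+t$, for $t\in\Z_n$ and $s\in S$, are pairwise distinct.

\begin{lemma}\label{Juggle}
Let $\eta$ be a good pattern for a juggling family $\cJ$, and let $h_0$ be a most frequent value of $\eta$. If the two constant patterns with values other than $h_0$ are good, then $\cJ$ is winning, in two moves.
\end{lemma}

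\begin{proof}
Let $m_h=|\eta^{-1}(h)|$. Form a list consisting of the $n$ rotations of $\eta$ and, for each $h$, of $m_{h_0}-m_h$ copies of the constant pattern $h$. All entries are good. For each pair $(t,h)$, exactly $m_{h_0}$ entries $\theta$ satisfy $\theta(t)=h$. Hence the sets $F_\theta=\{Z_{\theta(t)}+t:t\in\Z_n\}$ form a move for $\agZ$.

Once $\theta$ is announced, the hand of $\agY$ determines $s$, and $\agY$ announces it. This leaves the $n$ deals $H(t,\theta(t),s)$, in which each agent has $n$ different hands. Alice's hands are the rotations of $K$, so she holds each card $a$ times. The sets $R+t$ cover each card $|R|$ times, and the omitted cards $j+t+\theta(t)$ run through $\Z_n$ once. So $\agZ$ holds each card $|R|-1$ times, as required. The count for $\agY$ follows by subtraction.
\end{proof}

A set of deals is {\em recognizable} if it has the form
\[\{(A,B,C)\in\cK:B\in\mathfrak B,\ C\in\mathfrak C\}\]
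for invariant sets of hands $\mathfrak B,\mathfrak C$. To {\em test} for it, Bob says whether $B\in\mathfrak B$ and Cath says whether $C\in\mathfrak C$. In the next section we place the non-rigid deals in at most three recognizable juggling families.

\begin{definition}[punctured arc protocol]
Let $(a,b,c)$ satisfy \eqref{Hyp} and differ from $(4,2,2)$ and $(3,3,3)$.
\begin{enumerate}
\item Alice announces a bijection from the deck to $\Z_n$, chosen uniformly among those that map her hand to a rotation of $K$.
\item Bob and Cath test for those families of Lemmas \ref{FamA}--\ref{FamC} that apply to the type, in the order given in the proof of Lemma \ref{Correct}.
\item If the deal lies in one of these families, they make the moves of Lemma \ref{Juggle}. Otherwise they announce their shapes.
\end{enumerate}
\end{definition}

The two omitted types have their own protocols, given in Section \ref{SecSmall}. Together these constructions yield our main result.

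\begin{theorem}\label{Main}
Let $a\geq b\geq c\geq1$ and $(a,b,c)\neq(2,2,2)$. There is an informative and perfectly safe protocol for $(a,b,c)$ if and only if
\[b\geq2\qquad\text{and}\qquad a+b+c\geq7.\]
In that case there is an equitative one with at most seven announcements.
\end{theorem}

\section{Correctness of the punctured arc protocol}\label{SecFam}

We assume \eqref{Hyp} and treat the three cases of Proposition \ref{Classify} in turn. Call a hand $X$ {\em compact} if it lies in an arc of $|X|+1$ cards.

\begin{lemma}\label{FamA}
Let $a=b$, $c\geq2$ and $(a,b,c)\neq(3,3,3)$, and let $\agZ$ be an agent other than Alice who holds $a$ cards. Then
\[R=[1-a,1],\qquad j=0,\qquad S=[a+1,n-a-1]\]
define a juggling family $\cJ$ to which Lemma \ref{Juggle} applies. It consists of the deals of $\cK$ in which $\agZ$ holds a rotation of some $Z_h$ and the hand of $\agY$ is not compact. It contains the deals of case (i) in which $\agZ$ holds $K+s$.
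\end{lemma}

\begin{proof}
We have $n\geq2a+2$, and $R+s$ is disjoint from $R$ exactly when $s\in S$. Each $Z_h$ has first card $1-a$, so the hands $Z_h+t$ are distinct. Since $Z_0=K$ and $S=-S$, the deals in the last assertion are the $H(s,0,-s)$.

\paragraph{Recognizing the family.}
Suppose that $K+s$ is disjoint from $Z_h$ and that $s\notin S$, so that we may take $-a\leq s\leq a$.
\begin{itemize}
\item If $0\leq s<a$, then $K+s$ contains the two cards $s+1-a$ and $s+2-a$ of $R$, which is impossible.
\item If $s=a$, then $h=1$, and $\agY$ holds the compact hand $\{a\}\cup[a+2,n-a]$.
\item If $s<0$, then $K+s$ contains $s+1\in R$, so $s+1=h$ and $s\geq-2$. It also contains $s-1$, which must then lie outside $R$. This forces $a=3$ and $s=-2$. The two hands fill $[-4,1]$, so $\agY$ holds an arc.
\end{itemize}
Conversely, let $s\in S$. As $Y_{h,s}$ contains $h$ and $s$, each of its gaps consists of at most one piece of $Z_h$ and at most one piece of $K+s$. If $Y_{h,s}$ were compact, it would have a gap of at least $2a-1$ cards. This would require $h=1$, with $I+s$ adjacent to $Z_1=[1-a,0]$. But $I+s\subset[2,n-a-2]$. This proves the description of $\cJ$.

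\paragraph{Finding the coincidences.}
Suppose that two different deals $H(t,h,s)$ and $H(t',h',s')$ give $\agY$ the same hand $Y$. We claim that, up to exchanging them, either
\begin{align}
&h=h'=0\quad\text{and}\quad t'-t\in S,\quad\text{or}\label{CoOne}\\
&n=2a+2,\quad h=1,\quad h'=-1\quad\text{and}\quad t'-t=a+2.\label{CoTwo}
\end{align}
We may take $t=0$. Alice's hands in the two deals differ, so $t'+s'\neq s$.

Consider the cards of $Y$ whose $a-1$ immediate predecessors all lie outside $Y$. In the first deal, $Y$ consists of $h$, $s$ and the cards outside $R\cup(R+s)$. Each of these two arcs has a card of $Y$ among its last three. So if $a\geq4$, only $h$ and $s$ can have the stated property. The same holds if $a=3$, for then $Y=\{h,s\}$. The second deal shows that $t'+s'$ has the property. Hence $t'+s'=h$, and symmetrically
\[s=t'+h'.\]
Thus Alice's second hand is $K+h$, and the second hand of $\agZ$ lies in the arc $R+t'$, which is disjoint from $R+h$.

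If $h=0$, then Alice and $\agZ$ have exchanged hands. So $Z_{h'}+t'=Z_0+s$, which gives \eqref{CoOne}.

If $h=1$, then the card $2\in K+1$ lies outside $Y$ and $R$, hence in $K+s$. This forces $s=a+1$. The card $1-a\in Z_1$ immediately precedes $R+1$, so it must be the last card of $R+t'$. Thus $t'\equiv-a$ and $h'\equiv2a+1\pmod n$. Since $n\geq2a+2$, we obtain \eqref{CoTwo}.

By symmetry, only $h=h'=-1$ remains. Then the card $1\in Z_{-1}$ immediately follows $R-1$, so the arc $R+t'$ starts at $1$. Thus $t'=a$ and $s=a-1\notin S$, a contradiction.

\paragraph{Choosing the pattern.}
By the claim, the constant patterns $1$ and $-1$ are good. Let $T$ be an arc of $a$ or $a+1$ cards such that $n-|T|$ is even. Let $\eta$ vanish on $T$, and fill the rest of the circle with blocks $(1,-1)$. Since $(n-|T|)/2\leq a$, a most frequent value is $0$.

No two elements of $T$ differ by an element of $S$, so \eqref{CoOne} cannot occur with $\eta(t)=h$ and $\eta(t')=h'$. If \eqref{CoTwo} occurred, then $T$ would avoid $t$, $t+1$, $t+a+1$ and $t+a+2$. These leave two arcs of $a-1$ cards in $\Z_{2a+2}$, neither of which can contain $T$. So $\eta$ is good.
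\end{proof}

\begin{lemma}\label{FamB}
Let $b=c$ be odd, let $a\geq4$, and let $\agZ$ be Bob. Then
\[R=P\cup\{2\},\qquad j=3,\qquad S=\{0,-2\}\]
define a recognizable juggling family to which Lemma \ref{Juggle} applies, and which contains the deals of case (ii). If $b\geq5$, then neither Bob nor Cath has a compact hand in any deal of the family.
\end{lemma}

\begin{proof}
Both $R$ and $R+2$ lie in $W$, as required. We have $Z_{-1}=P$, so the deals of case (ii) are $H(0,-1,0)$ and $H(2,-1,-2)$. Moreover,
\begin{align*}
Y_{h,0}&=\{3+h\}\cup\{5,6\}\cup\{9,10\}\cup\dots\cup\{w-1,w\},\\
Y_{h,-2}&=\{-2,1,3+h\}\cup\{5,6\}\cup\dots\cup\{w-5,w-4\},
\end{align*}
where the second line has no pairs if $b=3$.

View these six hands and the three $Z_h$ as increasing sequences of integers. Successive differences are at most $4$, and at most $3$ if $b=3$, so they are less than $a$. The step from the last element round to the first is at least $n-w=a$. Hence the least element of each hand is its first card. The first two differences are as follows.
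\[
\begin{array}{c|ccc}
&h=-1&h=0&h=1\\\hline
Z_h&(3,1)&(2,2)&(2,1)\\
Y_{h,0}&(3,1)&(2,1)&(1,1)\\
Y_{h,-2}&(3,1)&(3,2)&(3,3)
\end{array}
\]
It follows that the hands $Z_h+t$ are distinct. It also follows that different deals $H(t,h,s)$ and $H(t',h',s')$ give Cath the same hand only if $h=h'=-1$ and $t'-t=\pm4$.

Thus the constant patterns $0$ and $1$ are good. As $n\geq10$, we can build a pattern $\eta$ from the blocks $(1,-1,0)$ and $(1,-1,1,-1,0)$. A most frequent value is $-1$. The distances between its successive occurrences are $2$ or $3$, and are never $2$ twice in a row. So no two occurrences differ by $4$, and $\eta$ is good.

Next, suppose that $K+s$ is disjoint from $Z_h$. The arc $I+s$ fits only in the longest gap of $Z_h$. So $s$ has an integer representative with $Z_h-s\subset W$ as sets of integers. Now $\min Z_h=0$, and $\max Z_h=w-2$ unless $b=3$ and $h=1$, when $\max Z_h=w-3$. Hence either $s\in S$, or $b=3$, $h=1$ and $s=-3$. In the latter case Cath holds $\{-3,-1,1\}$, whose differences $(2,2)$ do not occur in her rows of the table. The family is therefore recognized by the shapes of the $Z_h$ and the shapes of the $Y_{h,s}$.

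Finally, let $b\geq5$. The shortest arc containing $Z_h$, $Y_{h,0}$ or $Y_{h,-2}$ has two cards that are not in the hand, namely $5,6$, or $7,8$, or $-1,0$, respectively. So none of these hands is compact.
\end{proof}

\begin{lemma}\label{FamC}
Let $a=b+2\geq5$ and $c=2$, and let $\agZ$ be Bob. Then
\[R=[2,a],\qquad j=a-1,\qquad S=\{0\}\]
define a recognizable juggling family to which Lemma \ref{Juggle} applies, and which contains the deal of case (iii).
\end{lemma}

\begin{proof}
Here $n=2a$ and $W=\{0\}\cup R$. Each $Z_h$ has first card $2$, so the hands $Z_h+t$ are distinct. We have $Y_{h,0}=\{0,a-1+h\}$, which is not compact, and the deal of case (iii) is $H(0,1,0)$.

Suppose that $(K,B,C)$ is a deal in which $B$ is a rotation of $Z_h$ and $C$ is not compact. Then $B$ lies in an arc of $a-1$ cards. If $0\in B$, this forces $C=\{a-1,a\}$, which is compact. So $C=\{0,x\}$ with $3\leq x\leq a$. Then $B$ has first card $2$, and thus $B=Z_h$. This shows that the family is recognizable.

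The two cards of $Y_{h,0}$ are at distance $a-1+h$. So different deals give Cath the same hand only if $h=h'=1$ and $t'-t=a$. In particular, the constant patterns $-1$ and $0$ are good. Writing powers for repetition, take
\[\eta=\begin{cases}(1,-1)^a&\text{if $a$ is odd,}\\
(1,-1)^{a/2}\,(0)\,(1,-1)^{a/2-1}\,(0)&\text{if $a$ is even.}\end{cases}\]
For odd $a$, the value $1$ occurs at the even positions. For even $a$, it occurs at the even positions of $[0,a-2]$ and the odd positions of $[a+1,2a-3]$. In both cases it is a most frequent value, and no two of its occurrences differ by $a$. So $\eta$ is good.
\end{proof}

\begin{lemma}\label{Correct}
If $(a,b,c)$ satisfies \eqref{Hyp} and differs from $(4,2,2)$ and $(3,3,3)$, then the set of all deals is winning, in at most seven moves.
\end{lemma}

\begin{proof}
Every hand of Alice admits the same number of bijections, so her announcement is a move. After relabelling, its outcome is $\cK$. By Proposition \ref{Classify} and the last three lemmas, each non-rigid deal lies in one of our families, and each family is winning in two moves.

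If no family applies to the type, we use Lemma \ref{Rigid}. If just one applies, Bob and Cath test for it. One outcome is the family itself. The others are invariant sets of rigid deals, and are winning by Lemma \ref{Rigid}.

More than one family applies only if $a=b=c\geq4$. Then Lemma \ref{FamA} gives a family $\cJ_1$ where $\agZ$ is Bob and a family $\cJ_2$ where $\agZ$ is Cath. For odd $a$, Lemma \ref{FamB} gives a third family $\cJ_3$. The agents first test for $\cJ_1$: Bob says whether he has one of the three compact shapes of Lemma \ref{FamA}, and Cath says whether her hand is non-compact. The answers are (yes, yes) exactly on $\cJ_1$. They are (no, no) throughout $\cJ_2$, and (no, yes) throughout $\cJ_3$. Thus each outcome other than $\cJ_1$ is invariant, meets at most one family, and contains that family entirely. We finish as in the previous paragraph.

There is one move by Alice, followed by at most two tests and two final moves.
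\end{proof}

\section{Two small distribution types}\label{SecSmall}

\begin{lemma}\label{SmallA}
For the type $(4,2,2)$, the set of all deals is winning, in three moves.
\end{lemma}

\begin{proof}
Alice announces a random bijection from the deck to $\mathbb F_2^3$ under which her hand is an affine plane. Call $x+y$ the {\em direction} of the pair $\{x,y\}$. The remaining deals are those in which Bob and Cath hold different pairs of the same direction.

Bob's list consists of all partitions of $\mathbb F_2^3$ into four pairs of different directions. In binary notation, one such partition is $\{0,1\},\{2,4\},\{3,6\},\{5,7\}$. The affine group preserves the list and is transitive on pairs, so this is a move.

Let $B_1,\dots,B_4$ be the announced partition. Its four directions sum to zero, and hence so do the three other nonzero vectors $v_1,v_2,v_3$. Thus no sum of two different $v_k$ is a direction of the partition. It follows that $B_i+v_1$, $B_i+v_2$ and $B_i+v_3$ are the three other pairs parallel to $B_i$. Cath's hand is therefore $B_i+v_k$ for a unique $(i,k)$, and she announces $k$.

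Four deals remain. Bob's hands partition the deck and so do Cath's, so the set is balanced. Alice's hands are also different, because two disjoint pairs in one plane have the same direction.
\end{proof}

\begin{lemma}\label{SmallB}
For the type $(3,3,3)$, the set of all deals is winning, in three moves.
\end{lemma}

\begin{proof}
Alice announces a random arrangement of the deck in a $3\times3$ grid in which her hand is a row or a column. Number the cells so that the rows are $123$, $456$ and $789$. Bob's hand misses a row or a column, so it is of one of three kinds:
\begin{itemize}
\item one of the $6$ rows and columns;
\item one of the $36$ {\em corners,} which meet exactly two rows and two columns;
\item a {\em wide} hand, which meets exactly two rows and three columns, or the reverse.
\end{itemize}

Let $F=\{456,258,139,179,236,478\}$, which consists of a row, a column and four corners. Permutations of the rows and of the columns, together with transposition, generate a group of order $72$. It is transitive on each of the first two kinds. The $72$ images of $F$, counted with repetition, thus contain each row or column $24$ times and each corner $8$ times.

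Now identify the grid with $\mathbb F_3^2$. A corner or wide hand $B$ is a triangle, whose sides use three of the four directions of the plane. If $d$ spans the fourth, then the triple $\{B,B+d,B+2d\}$ partitions the deck. Each corner or wide hand lies in exactly one such triple, whose members are all of the same kind. Bob's list consists of the $72$ images of $F$, $16$ copies of each triple of corners, and $24$ copies of each triple of wide hands. Every hand occurs $24$ times, so this is a move.

If Bob announces a triple, Alice says whether she holds a row or a column. By symmetry, suppose it is a row. Each hand of the triple then misses exactly one row and has a horizontal side, so $d$ is not horizontal. Three deals remain, and they are translates of one another by multiples of $d$. Alice's hands partition the deck, as do Bob's, and therefore so do Cath's. This set is balanced and separated.

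If Bob announces an image of $F$, we may assume it is $F$ itself. Each of his six hands is compatible with two hands of Alice, which gives twelve deals.
\[
\begin{array}{c@{\qquad\qquad}c}
123|456|789&789|456|123\\
456|179|238&456|139|278\\
789|236|145&123|478|569\\
147|258|369&369|258|147\\
258|139|467&258|179|346\\
369|478|125&147|236|589
\end{array}
\]
Cath's twelve hands are different, and she announces whether the deal is on the left or on the right. On either side, Alice's hands are the six rows and columns and Bob's are the six members of $F$. Both families cover every card twice. So either side is balanced and separated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
If $b\geq2$ and $n\geq7$, apply Lemma \ref{Win} together with Lemma \ref{Correct}, \ref{SmallA} or \ref{SmallB}. Otherwise, since the type is not $(2,2,2)$, we have $c=1$, and either $b=1$, or $b=2$ and $n\leq6$. Proposition \ref{Lower} excludes both.
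\end{proof}

\section{Admitting more agents}\label{SecMore}

With more agents, rotations still give an exact criterion when one hand is large enough. Let $r$ be the number of cards outside a largest hand, and let $b$ be the second smallest hand size, counted with multiplicity. The types treated in \cite{shifted} have $n$ a prime power and $n>r^2/b$. At the cost of a constant factor, the arithmetic conditions can be dropped and one single-card hand allowed.

\begin{prop}
Suppose that there are at least three agents and that $n\geq24r^2/b$. Then there is an informative and perfectly safe protocol if and only if $b\geq2$.
\end{prop}

\begin{proof}
Necessity follows from Proposition \ref{Lower}. Let $b\geq2$, put $g=\lfloor b/2\rfloor\geq b/3$, and choose a prime $p\in[r,2r]$ by Bertrand's postulate. Erd\H os and Tur\'an \cite{et} showed that for the integers $x_i=2pi+(i^2\bmod p)$, $0\leq i<p$, the differences $x_i-x_j$ with $i\neq j$ are distinct. Successive $x_i$ differ by more than $p\geq g$, so
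\[G=\{\lfloor x_i/g\rfloor:0\leq i<r\}\]
has $r$ elements. Two of them differ by $t$ only if the corresponding $x_i$ differ by an integer strictly between $g(t-1)$ and $g(t+1)$. So each nonzero difference occurs at most $2g-1<b$ times. All elements of $G$ are less than $2pr/g\leq n/2$, and hence $|G\cap(G+t)|<b$ for every nonzero $t\in\Z_n$.

An agent with a largest hand announces a random labelling of the deck by $\Z_n$ under which the cards she lacks form a rotation of $G$. The others announce their shapes, and the outcome is invariant. If $Y\subset G$ has at least $b$ cards, then $Y+t\subset G$ only for $t=0$. At most one hand has fewer than $b$ cards, and it is determined by the rest. So the outcome consists of the $n$ rotations of one deal.

It remains to see that no hand is fixed by a nontrivial rotation. This holds for every nonempty subset of $G$, since such a set has a gap of at least $n/2$ cards, which is its unique longest gap. It therefore holds for the complement of $G$ as well. The outcome is thus separated, and Lemma \ref{Win} applies.
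\end{proof}

\section{Concluding remarks}

For three agents and at least seven cards, perfect safety fails only when two agents hold one card each. The prime powers and the large hand in \cite{shifted} are thus not needed for three agents. We have not decided the type $(2,2,2)$, to which neither Proposition \ref{Lower} nor our constructions apply.

Perfect safety implies weak safety, so Theorem \ref{Main} also reduces the three-agent question of \cite{sadi} to the types $(a,1,1)$, $(2,2,1)$, $(3,2,1)$ and $(2,2,2)$. Our lower bound does not concern the weaker notion.

An exact classification for four or more agents would need a further idea. With three hands besides Alice's, two of them may be rearranged while the third stays fixed, so the ambiguous deals no longer form a short list as in Proposition \ref{Classify}. It would also be of interest to find the exact three-agent criterion when pairs of cards must be protected, in the sense of \cite{ss1}.

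\end{document}
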